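# Excitation of Random ReLU Networks Along Trajectories of Bounded Length

Claude

*Autonomous unpublished manuscript*

***Abstract*— Randomly generated ReLU neurons are linearly independent, and a state that repeatedly sweeps a long enough line segment excites them persistently. Neither fact says how strong the excitation is, or how far the state must travel to make it stronger. This paper answers both questions for $m$ neurons whose hyperplanes are drawn uniformly from those meeting the unit ball of $\mathbb R^n$, $n\ge2$. Among trajectories of length $L$ in a fixed larger ball, planned without seeing the weights, the best time-averaged Gramian has smallest eigenvalue $\min\{(L/m)^3,\,Lm^{-1-4/n},\,m^{-5/n}\}$. This holds up to logarithmic factors once $L$ exceeds a power of $\log m$. A straight line gives at most order $m^{-5}$. A linear reference model driven by $\lceil n/2\rceil$ sinusoids gives $m^{-3+o(1)}$, the best exponent available to a fixed curve.**

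## I. Introduction

Adaptive controllers often model an unknown nonlinearity by a network whose hidden layer is chosen in advance, for example at random [1], [2]. Only the output weights are estimated, so the regressor is

$$\Phi(x)=\begin{bmatrix}\sigma(w_1^\top x+b_1)&\cdots&\sigma(w_m^\top x+b_m)\end{bmatrix}^\top ,$$

where here $\sigma(t)=\max\{t,0\}$. How well these weights can be recovered from a trajectory $x_t$ depends on the smallest eigenvalue of

$$\frac1T\int_\tau^{\tau+T}\Phi(x_t)\Phi(x_t)^\top dt. \tag{1}$$

Lamperski [3] proved that almost all hidden layers give linearly independent neurons. He deduced that (1) is positive definite when a state of bounded speed traverses a suitable segment of a line. Lekang and Lamperski [4] gave sufficient conditions in terms of hyperplane crossings. Neither work estimates the eigenvalue in terms of $m$. A state of bounded speed covers a curve of bounded length in each window, which raises the question studied here: *how much excitation can a curve of length $L$ deliver?*

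The main result is that, up to logarithmic factors, the answer is

$$\alpha(m,L)=\begin{cases}(L/m)^3, & L\le m^{1-2/n},\\ L\,m^{-1-4/n}, & m^{1-2/n}\le L\le m^{1-1/n},\\ m^{-5/n}, & L\ge m^{1-1/n}.\end{cases} \tag{2}$$

Excitation first grows as the cube of the length. Growth becomes linear when the two most similar neurons become the bottleneck. It stops when the curve is as informative as the whole region.

We then compare fixed curves. The lines used in [3] give at most order $m^{-5}$, however long they are. An analytic curve that crosses every hyperplane transversally at two distinct points gives $m^{-3+o(1)}$, and such curves arise from standard reference models.

Geometric excitation conditions for radial basis functions go back to [5]. For ReLUs, the closest quantitative work concerns Gram matrices over a full domain. Their spectral decay is studied in [6], and Bernstein and point-sampling inequalities appear in [7]. On the sphere, [8] places the smallest eigenvalue between the cubes of the separation and the mesh size of the parameters. For random parameters these bounds are roughly $m^{-6/n}$ and $m^{-3/n}$. On a ball, the last case of (2) identifies the exponent as $5/n$. Short sampling curves have been studied for bandlimited fields [9], but we know of no earlier trade-off between length and excitation for ReLU networks.

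Section II proves (2), Section III applies it to persistence of excitation, and Section IV concludes.

*Notation:* The Euclidean norm is $\|\cdot\|$, the closed ball of radius $R$ about the origin is $\mathbb B_R$, the indicator function is $\mathbb 1$, and $\imath$ is the imaginary unit. Fourier transforms are $\hat f(\xi)=\int e^{-\imath\xi^\top x}f(x)dx$. The dimension $n\ge2$ and a radius $R>1$ are fixed, and $m$ is sufficiently large. Positive constants $c,C$ may change from line to line and do not depend on $m$ or $L$. We write $X\lesssim Y$ for $X\le(\log m)^CY$. The symbol $\nu$ denotes any *negligible* quantity, meaning one that is $O(m^{-q})$ for every $q$. *With high probability* means with probability tending to $1$ as $m\to\infty$.

## II. Excitation Along Curves of Given Length

### A. Random Neurons and Gram Matrices

As in [2], let $\theta_i=(w_i,b_i)$ be independent and uniform on $Z=\mathbb S^{n-1}\times[-1,1]$. For $\theta=(w,b)$, set $z_\theta(x)=w^\top x+b$ and $g_\theta=\sigma(z_\theta)$. Abbreviate $z_i=z_{\theta_i}$ and $g_i=g_{\theta_i}$. For a uniform $\theta$, fixed $x$ and $\theta_0$, and a fixed unit vector $e$,

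$$\mathbb P(|z_\theta(x)|\le s\mid w)\le s,\qquad \mathbb P(\|\theta-\theta_0\|\le s)\le Cs^n,\qquad \mathbb P(|w^\top e|\le s)\le Cs. \tag{3}$$

For a probability measure $\mu$ on $\mathbb B_R$, define

$$\lambda(\mu)=\lambda_{\min}\left(\int\Phi\Phi^\top d\mu\right)=\min_{\|v\|=1}\int (v^\top\Phi)^2d\mu .$$

The matrix (1) corresponds to the occupation measure of the trajectory. Set

$$\delta=m^{-2/n},\qquad h=\min\{L/m,\,m^{-1/n}\},\qquad a(r)=r\min\{r,\delta\}^2,$$

so that $\alpha(m,L)=a(h)$. Here $\delta$ is the typical distance between the two closest parameters, and $h$ is the resolution at which the curve splits into about $m$ pieces.

### B. A Limit on Excitation

***Theorem 1:*** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. If $\mu$ is a fixed probability measure on $\mathbb B_R$ supported on a curve of length at most $L$, where $L\ge1$, then*

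$$\mathbb P\big(\lambda(\mu)\le C_\epsilon\,\alpha(m,L)\big)\ge1-\epsilon .$$

*With $L=\infty$, the bound holds for every fixed probability measure on $\mathbb B_R$.*

*Proof:* Norms and distances of functions are taken in $L^2(\mu)$. Let $M=\lfloor m/2\rfloor$ and fix a small $\eta>0$. By cutting either the curve or the ball, partition the support of $\mu$ into at most $\eta M/(n+1)$ pieces of diameter at most $C_\eta h$. The functions that are affine on each piece form a space $\mathcal V$ of dimension at most $\eta M$.

If $z_i$ has constant sign on a piece, then $g_i$ is affine there. Otherwise $|g_i|\le C_\eta h$ on that piece, and by (3) this case has probability at most $C_\eta h$. So the component $e_i$ of $g_i$ orthogonal to $\mathcal V$ satisfies $\mathbb E\|e_i\|^2\le C_\eta h^3$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^{M+1}$ onto $\{v:\sum_i v_i(g_i-e_i)=0\}$. Since $\operatorname{tr}(I-\Pi)\le\eta M$, at most $2\eta M$ diagonal entries of $\Pi$ are below $1/2$. Among $g_1,\dots,g_{M+1}$, let $\Delta_i$ be the distance from $g_i$ to the span of the others. Then

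$$\sum_i\Pi_{ii}^2\Delta_i^2\le\sum_i\Big\|\sum_j\Pi_{ij}g_j\Big\|^2=\sum_i\Big\|\sum_j\Pi_{ij}e_j\Big\|^2\le\sum_j\|e_j\|^2 .$$

The $\Delta_i$ are identically distributed, so $\mathbb P(\Delta_{M+1}^2>t)\le2\eta+4C_\eta h^3/t$.

Let $\mathcal S=\operatorname{span}(g_1,\dots,g_M)$. Call $\theta\in Z$ *bad* if $\operatorname{dist}(g_\theta,\mathcal S)^2>4C_\eta h^3/\eta$. We have shown that a fresh uniform parameter is bad with probability at most $3\eta$. Since $\lambda(\mu)\le\Delta_{M+1}^2$, this proves the theorem when $h\le\delta$.

Now let $q=h/\delta>1$. Call a pair $M<i<j$ *close* if $\|\theta_i-\theta_j\|\le K\delta$. The set $Z$ splits into at most $Cm^2/K^n$ cells of diameter at most $K\delta$. By the birthday bound, a close pair exists with probability at least $1-e^{-cK^n}$. Fix $K$ so that this is at least $1-\epsilon/2$.

For a close pair, extrapolate and normalize:

$$\theta'=(w',b')=\theta_i+q(\theta_j-\theta_i),\qquad\theta^*=\theta'/\|w'\|.$$

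Note that $1\le\|w'\|\le2$. Put $K'=(1+R)K$, and call the pair *defective* if any of the following holds:

- $|b_i|>1-Kh$;
- $\theta_i$ is bad;
- $\mu\{|z_i|\le K'h\}>K'h/\eta$;
- $\theta^*$ belongs to $Z$ and is bad.

Each condition occurs together with closeness with probability at most $C(K\delta)^n\eta$. For the first three, condition on $\theta_i$ and use (3) and Markov's inequality. For the last, the direction of $\theta^*$ has a rotation-invariant law. With $w_i$, $w_j$ and $b_j-b_i$ fixed, its bias is an affine function of $b_i$ with slope at least $1/2$. So, restricted to the event of closeness, the law of $\theta^*$ on $Z$ is at most $C(K\delta)^n$ times the uniform law. The pair is also independent of $\mathcal S$.

The expected number of defective close pairs is therefore at most $CK^n\eta$. Choose $\eta$ to make this at most $\epsilon/2$. With probability at least $1-\epsilon$, some close pair is not defective, and for this pair $\theta^*\in Z$. Consider

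$$H=(g_j-g_i)-q^{-1}\big(\|w'\|g_{\theta^*}-g_i\big).$$

Since $z_j=(1-q^{-1})z_i+q^{-1}z_{\theta'}$, the function $H$ vanishes wherever $z_i$ and $z_{\theta'}$ have the same sign. On $\mathbb B_R$ this includes the set $|z_i|>K'h$. Also $|H|\le2K'\delta$ on $\mathbb B_R$, because $\sigma$ is $1$-Lipschitz. Thus $\|H\|^2\le C_\epsilon\delta^2h$. Neither $\theta_i$ nor $\theta^*$ is bad, so

$$\lambda(\mu)\le\operatorname{dist}(g_j-g_i,\mathcal S)^2\le C_\epsilon\big(\delta^2h+q^{-2}h^3\big)=2C_\epsilon\delta^2h. \qquad ■$$

***Remark 1:*** The cubic bound also holds for curves designed with knowledge of the weights. Let $L\ge\log m$. By Chernoff's inequality and a union bound over a grid, with high probability every ball of radius $C_\eta h$ centered in $\mathbb B_R$ meets at most $Cmh$ of the hyperplanes. Then $\sum_{i\le m}\|e_i\|^2\le Cmh^3$ for all admissible $\mu$ at once. This sum bounds the trace of the Gram form on $\{v:\sum_{i\le m} v_i(g_i-e_i)=0\}$, a space of dimension at least $m/2$. Hence $\lambda(\mu)\le C(L/m)^3$.

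### C. Intermediate Results

Three lemmas are needed for the matching construction. The first is a Nikolskii-type inequality for exponential sums. Inequalities of this kind, and the translation argument below, are standard; see [10].

***Lemma 1:*** *Let $F(y)=\sum_{i=1}^Ka_ie^{\imath\omega_i^\top y}$ with real frequencies $\omega_i$. Let $D=-D$ be a compact convex set of volume $|D|>0$. Then, for all $y$,*

$$|F(y)|^2\le\frac K{|D|}\int_{y+2D}|F|^2 .$$

*Proof:* The span of the exponentials is translation invariant. Let $\{\phi_l\}$ be an orthonormal basis of it in $L^2(D)$. By averaging, some $y_0\in D$ has $\sum_l|\phi_l(y_0)|^2\le K/|D|$. Expand $F(\cdot+y-y_0)$ in this basis and apply the Cauchy–Schwarz inequality at $y_0$. The claim follows since $D-y_0\subset2D$. ■

The second lemma recovers the slope jumps of a linear spline from its high frequencies.

***Lemma 2:*** *Let $F(\xi)=\sum_{i=1}^Ka_ie^{-\imath\xi\tau_i}$ with distinct real $\tau_i$, and let $r>0$. Let $q_i\le q_i'$ be the distances from $\tau_i$ to its nearest and second nearest neighbors, each replaced by $r$ if it is larger than $r$ or undefined. Then*

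$$q_i^2q_i'\,|a_i|^2\le CK^3\int_{|\xi|\ge2/r}\xi^{-4}|F(\xi)|^2d\xi .$$

*Proof:* Set $\rho=r/(400K)$, $\omega(\xi)=(\rho^{-2}+\xi^2)^{-2}$ and $S=\int\omega|F|^2$. Lemma 1 with $D=[-1/\rho,1/\rho]$ gives $\omega(\xi)|F(\xi)|^2\le50K\rho S$ for $|\xi|\le2/r$. These frequencies thus contribute at most $S/2$, and so

$$S\le2\int_{|\xi|\ge2/r}\xi^{-4}|F|^2 .$$

Let $\tau_j$ be the nearest neighbor of $\tau_i$, and let $\rho'=\min\{q_i',\rho\}$. Fix a smooth $\zeta$ supported in $(-1,1)$ with $\zeta(0)=1$. Define

$$\phi(t)=\zeta\Big(\frac{t-\tau_i}{\rho'}\Big)\frac{\tau_j-t}{\tau_j-\tau_i},$$

omitting the last factor if $K=1$. Then $\sum_la_l\phi(\tau_l)=a_i$. Fourier inversion and the Cauchy–Schwarz inequality give

$$|a_i|^2\le CS\int\big(\rho^{-4}\phi^2+(\phi'')^2\big)\le CS(\rho')^{-3}(1+\rho'/q_i)^2\le\frac{CK^3S}{q_i^2q_i'} . \qquad ■$$

The third lemma describes a typical set of parameters. Let $\Lambda=(\log m)^3$, and take a scale $r$ with

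$$m^{-1}\le r\le m^{-1/n}\Lambda^{-3}. \tag{4}$$

All estimates below are uniform in $r$. Let $d_{ij}=\min\{\|\theta_i-\theta_j\|,\|\theta_i+\theta_j\|\}$. A *cluster* is a connected component of the graph that joins $i$ and $j$ when $d_{ij}\le\Lambda^2r$. Write $w_{ik}$ for the coordinates of $w_i$, and put $s_*=\min\{n^{-1/2},\delta/r\}$.

***Lemma 3:*** *With high probability, the following hold.*

*(i) Every cluster has at most $\log m$ members.*

*(ii) For distinct indices, $d_{ij}\ge\delta/\Lambda$ and*

$$\min\{d_{ij},r\}^2\min\{\max\{d_{ij},d_{il}\},r\}\ge a(r)/\Lambda^2 .$$

*(iii) For all $x\in\mathbb B_R$ and all $k$,*

$$\sum_{i=1}^m\frac{\mathbb 1(|z_i(x)|\le\Lambda r)}{\max\{|w_{ik}|,s_*\}}\le\Lambda^2mr .$$

*Proof:* (i) Given one endpoint, an edge has probability at most $C\Lambda^{-n}/m$. By Cayley's formula, the expected number of trees on $q$ vertices is at most $Cm(C\Lambda^{-n})^{q-1}$. This tends to zero for $q=\lfloor\log m\rfloor+1$.

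(ii) The first inequality fails with probability at most $Cm^2(\delta/\Lambda)^n=C\Lambda^{-n}$. For the second, it suffices to consider $d_{ij}\le d_{il}$. If $d_{il}\ge r$, it follows from the first. If $d_{il}<r$, failure implies $d_{ij}^2d_{il}<r\delta^2/\Lambda^2$. By (3), the expected number of such triples is at most

$$Cm^3(r\delta^2/\Lambda^2)^{n/2}\,\mathbb E\big[d_{il}^{-n/2}\mathbb 1(d_{il}<r)\big]\le Cmr^n\Lambda^{-n}\to0 .$$

(iii) Fix $x$ and replace $\Lambda r$ by $2\Lambda r$. The summands are independent and at most $1/s_*\le\sqrt n\,mr$, since $r,\delta\ge1/m$. By (3), the sum has mean at most $C\Lambda mr\log m$. By Chernoff's inequality, it exceeds $\Lambda^2mr$ with probability at most $2^{-\Lambda^2/\sqrt n}$. A union bound over an $r$-net of $\mathbb B_R$ finishes the proof. ■

### D. Curves That Attain the Limit

***Theorem 2:*** *There is a constant $p$ such that, for every $L\ge(\log m)^p$, some closed polygon in $\mathbb B_R$ has the following properties. It does not depend on the weights, its length is at most $L$, and its normalized arclength measure $\mu$ satisfies*

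$$\lambda(\mu)\ge\alpha(m,L)/(\log m)^p$$

*with high probability.*

The polygon consists of random chords parallel to the coordinate axes. We remove low frequencies along each chord and show that no chord then carries much more than $mr$ times the average energy. Matrix concentration completes the argument, as it does for point samples in [11].

*Proof:* It suffices to find, for each $r$ satisfying (4), a polygon of length at most $mr(\log m)^{p_1}$ with $\lambda(\mu)\gtrsim a(r)$, where $p_1$ is a constant. The theorem then follows with

$$r=\min\big\{L/(m(\log m)^{p_1}),\ m^{-1/n}\Lambda^{-3}\big\}.$$

We work on the event of Lemma 3 and assume that all $w_{ik}\ne0$, which holds almost surely.

Let $R_1=(1+R)/2$. Let $\chi(x)=\exp(-1/(R_1^2-\|x\|^2))$ for $\|x\|<R_1$, and $\chi=0$ elsewhere. Let $\beta:\mathbb R\to[0,1]$ be an even function of Gevrey class 2 that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\kappa$ by $\hat\kappa=\beta$. Compactly supported functions of Gevrey class 2, including $\chi$, have stretched-exponential Fourier decay [12]:

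$$|\hat\chi(\xi)|\le Ce^{-c\sqrt{\|\xi\|}},\qquad|\kappa(t)|\le Ce^{-c\sqrt{|t|}} .$$

Convolution with $\kappa$ fixes affine functions. Hence $\psi=\sigma-\sigma*\kappa$ is even and satisfies $|\psi(t)|\le Ce^{-c\sqrt{|t|}}$. Its transform is $\hat\psi(\xi)=-(1-\beta(\xi))/\xi^2$.

For a coordinate $k$, write $x=(t,y)$, where $t=x_k$ and $y$ collects the other coordinates. Let $\tau_i(y)$ be the zero of $z_i(\cdot,y)$. The filtered neurons are

$$u_{ik}(x)=g_i(t,y)-\int g_i(t-rs,y)\kappa(s)ds=r|w_{ik}|\,\psi\Big(\frac{z_i(x)}{r|w_{ik}|}\Big)=r|w_{ik}|\,\psi\Big(\frac{t-\tau_i(y)}r\Big).$$

They are unchanged by $\theta_i\mapsto-\theta_i$, and are negligible where $|z_i|\ge\Lambda r$. With $U_kv=\sum_iv_iu_{ik}$, define the quadratic forms

$$Q_{k,y}(v)=\int\chi\,(U_kv)^2dt,\qquad Q(v)=\sum_k\int Q_{k,y}(v)\,dy,$$

and

$$E_{k,y}(v)=\int(U_kv)^2dt=\frac1{2\pi}\int\frac{(1-\beta(r\xi))^2}{\xi^4}\Big|\sum_iv_i|w_{ik}|e^{-\imath\xi\tau_i(y)}\Big|^2d\xi. \tag{5}$$

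For a cluster $\mathcal C$, let $v_{\mathcal C}$ be $v$ with the entries outside $\mathcal C$ set to zero.

*Step 1: Different clusters decouple.* Let $i$ and $j$ lie in different clusters, with signs chosen so that $w_i^\top w_j\ge0$. We claim that $\int\chi u_{ik}u_{jk}\,dx$ is negligible.

If $\|w_i-w_j\|\le\Lambda r$, then $|b_i-b_j|\ge(\Lambda^2-\Lambda)r$. So $|z_i-z_j|\ge2\Lambda r$ on $\mathbb B_R$, and at each point one of the two factors is negligible.

Otherwise, insert the Fourier integral for $\psi$ in both factors. Since $\hat\psi$ is integrable and vanishes on $[-1,1]$, the integral is bounded by $C\sup|\hat\chi(sw_i+s'w_j)|$ over $|s|,|s'|\ge1/r$. This is negligible because

$$\|sw_i+s'w_j\|\ge|s|\,\|w_i-w_j\|/\sqrt2\ge\Lambda/\sqrt2 .$$

It follows that

$$\Big|Q(v)-\sum_{\mathcal C}Q(v_{\mathcal C})\Big|\le\nu\|v\|^2. \tag{6}$$

*Step 2: A cluster cannot concentrate on one line.* Fix $k$, and define

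$$s_{\mathcal C}=\max_{i\in\mathcal C}|w_{ik}|,\qquad T_{\mathcal C}=\Big\{x:\chi(x)\ge e^{-\sqrt\Lambda},\ \min_{i\in\mathcal C}|z_i(x)|\le\Lambda r\Big\}.$$

Suppose that $s_{\mathcal C}\ge s_*$ and $x_0=(t_0,y_0)\in T_{\mathcal C}$. We show that

$$Q_{k,y_0}(v_{\mathcal C})+\chi(x_0)E_{k,y_0}(v_{\mathcal C})\lesssim s_{\mathcal C}^{-1}Q(v_{\mathcal C})+\nu\|v_{\mathcal C}\|^2. \tag{7}$$

Let $l\in\mathcal C$ attain $s_{\mathcal C}$. By Lemma 3(i), signs can be chosen so that $\|\theta_i-\theta_l\|\le\Lambda^3r$ for all $i\in\mathcal C$. By (4), $r/s_*\le\Lambda^{-6}$. Thus $\Lambda^3r\le\Lambda^{-3}s_{\mathcal C}$, and in particular $|w_{ik}|\ge s_{\mathcal C}/2$ throughout the cluster. The set

$$D=\{y:\|y\|\le\Lambda^{-2},\ |w_l^\top(0,y)|\le\Lambda^{-2}s_{\mathcal C}\}$$

has volume $|D|\gtrsim s_{\mathcal C}$. For $y\in y_0+2D$ and $i\in\mathcal C$,

$$|z_i(t_0,y)|\le2\Lambda^{-2}s_{\mathcal C}+C\Lambda^3r\le3\Lambda^{-2}s_{\mathcal C},$$

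so $|\tau_i(y)-t_0|\le6\Lambda^{-2}$.

For these $y$, the range $|t-t_0|>7\Lambda^{-2}$ contributes at most $\nu\|v_{\mathcal C}\|^2$ to $E_{k,y}(v_{\mathcal C})$. On the remaining range, $\|x-x_0\|\le9\Lambda^{-2}$. Since $R_1^2-\|x_0\|^2\ge\Lambda^{-1/2}$, we have $1/2\le\chi(x)/\chi(x_0)\le2$ there. So $Q_{k,y}(v_{\mathcal C})$ and $\chi(x_0)E_{k,y}(v_{\mathcal C})$ agree within a factor of $2$, up to an error $\nu\|v_{\mathcal C}\|^2$.

Each $\tau_i$ is affine in $y$, so Lemma 1 applies to the sum in (5) for every $\xi$. It gives

$$E_{k,y_0}(v_{\mathcal C})\le\frac{\log m}{|D|}\int_{y_0+2D}E_{k,y}(v_{\mathcal C})\,dy,$$

and (7) follows.

*Step 3: The average energy is large.* Given $\mathcal C$, choose $l\in\mathcal C$ and $k$ with $|w_{lk}|\ge n^{-1/2}$. Then $|w_{ik}|\ge c$ for all $i\in\mathcal C$. The hyperplane $z_l=0$ meets $\mathbb B_1$, so $\chi(\tau_l(y),y)\ge c$ for all $y$ in some ball $Y$ of fixed radius.

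For distinct $i,j\in\mathcal C$, the coefficient vector of the affine function $\tau_i-\tau_j$ has norm $\|\theta_i/w_{ik}-\theta_j/w_{jk}\|$. This is at least $cd_{ij}$, because $(w,b)\mapsto(w,b)/\|w\|$ is Lipschitz on bounded sets where the $k$th coordinate of $w$ is $1$. Hence $|\tau_i-\tau_j|<d_{ij}/\Lambda$ on at most a fraction $C/\Lambda$ of $Y$. There are at most $(\log m)^2$ pairs, so some $y_0\in Y$ has $|\tau_i(y_0)-\tau_j(y_0)|\ge d_{ij}/\Lambda$ for all of them.

By Lemma 3(ii), these knots satisfy $q_i^2q_i'\ge a(r)/\Lambda^5$ in the notation of Lemma 2. That lemma and (5) give $a(r)\|v_{\mathcal C}\|^2\lesssim E_{k,y_0}(v_{\mathcal C})$. Apply (7) at $x_0=(\tau_l(y_0),y_0)$, and then apply (6). Since $a(r)\ge m^{-3}$, the negligible terms can be absorbed, and we obtain

$$a(r)\|v_{\mathcal C}\|^2\lesssim Q(v_{\mathcal C}),\qquad a(r)\|v\|^2\lesssim\sum_{\mathcal C}Q(v_{\mathcal C})\le2Q(v). \tag{8}$$

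*Step 4: No line carries too much energy.* Fix a line $(k,y)$, and let $W_{\mathcal C}=1/\max\{s_{\mathcal C},s_*\}\ge1$. If the line meets $T_{\mathcal C}$, then

$$Q_{k,y}(v_{\mathcal C})\lesssim W_{\mathcal C}\,Q(v_{\mathcal C}). \tag{9}$$

For $s_{\mathcal C}\ge s_*$, this follows from (7) and (8). For $s_{\mathcal C}<s_*$, each member has $\int u_{ik}^2dt\le Cr^3s_*^2\le Ca(r)$, so it follows from Lemma 3(i) and (8).

At a point $x$ of the line, the clusters with $x\notin T_{\mathcal C}$ contribute at most $\nu\|v\|$ to $\chi^{1/2}U_kv$. The weights $W_{\mathcal C}$ of the other clusters sum to at most $\Lambda^2mr$, by Lemma 3(iii). The Cauchy–Schwarz inequality gives

$$\chi\,(U_kv)^2\le2\Lambda^2mr\sum_{\mathcal C:\,x\in T_{\mathcal C}}W_{\mathcal C}^{-1}\chi\,(U_kv_{\mathcal C})^2+\nu\|v\|^2 .$$

Integrate over the part of the line inside $\mathbb B_{R_1}$, and use (9) and (8). For some constant $p_0$ and all $k,y,v$,

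$$Q_{k,y}(v)\le mr(\log m)^{p_0}Q(v). \tag{10}$$

*Step 5: Sampling the lines.* We use the following form of the matrix Chernoff inequality [13]. If $X_1,\dots,X_J$ are independent symmetric $m\times m$ matrices with $0\preceq X_j\preceq KI$ and $\mathbb EX_j=c_1I$, then

$$\mathbb P\Big(\sum_jX_j\succeq\tfrac12c_1JI\Big)\ge1-me^{-c_1J/(8K)} .$$

Draw $J=\lceil mr(\log m)^{p_0+2}\rceil$ lines, independently of each other and of the weights, with $k$ uniform and $y$ uniform on $\{\|y\|\le R_1\}$. Identify quadratic forms with their matrices. Given the weights, $Q^{-1/2}Q_{k,y}Q^{-1/2}$ has mean $c_1I$ for a constant $c_1>0$. By (10), with high probability,

$$\sum_{j=1}^JQ_{k_j,y_j}\succeq\tfrac12c_1JQ. \tag{11}$$

Let $\ell$ be the chord in which a line meets $\mathbb B_R$. The filter has norm at most $1$ on $L^2(\mathbb R)$. Values of $v^\top\Phi$ outside $\ell$ grow at most linearly, and they reach the support of $\chi$ only through $\kappa(s)$ with $|s|\ge(R-R_1)/r$. Therefore

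$$Q_{k,y}(v)\le2\int_\ell(v^\top\Phi)^2dt+\nu\|v\|^2. \tag{12}$$

Join the $J$ chords into a closed polygon, which has length at most $4RJ$. By (8), (11) and (12), its normalized arclength measure has $\lambda(\mu)\gtrsim a(r)$. This holds with high probability over the weights and lines together. By Fubini's theorem, it holds with high probability over the weights for some fixed choice of lines. ■

***Remark 2:*** Integrate (12) over $y$, and use (8) with the largest $r$ allowed by (4). This shows that the uniform measure on $\mathbb B_R$ has $\lambda\gtrsim m^{-5/n}$ with high probability. By Theorem 1, the exponent is exact. So a curve of length $m^{1-1/n}$ excites the network as well as the entire ball does, up to logarithmic factors.

## III. Application to Persistence of Excitation

### A. Trajectories of Bounded Speed

A trajectory is persistently exciting if the eigenvalues of (1) are bounded above and away from zero, uniformly in $\tau$. Call the infimum over $\tau$ of the smallest eigenvalue the *excitation level* for horizon $T$.

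***Corollary 1:*** *Consider trajectories in $\mathbb B_R$ that have speed at most $V$ and are chosen independently of the weights. If $VT\ge1$, each has excitation level at most $C_\epsilon\alpha(m,VT)$ with probability at least $1-\epsilon$. If $VT\ge(\log m)^p$, one of them has level at least $\alpha(m,VT)/(\log m)^p$ with high probability.*

*Proof:* For the first claim, apply Theorem 1 to the occupation measure of one window. For the second, traverse the polygon of Theorem 2 at constant speed with period $T$. ■

***Remark 3:*** At fixed speed, the unnormalized Gramian $\int_0^T\Phi\Phi^\top dt$ can be made to dominate the identity when $T\alpha(m,VT)$ reaches $1$. Up to logarithmic factors, the shortest such time is $m^{5/n}$ for $2\le n\le6$, $m^{11/14}$ for $n=7$, and $m^{3/4}$ for every $n\ge8$.

### B. Fixed Curves

By Theorem 1, a curve of finite length that does not change with $m$ gives at most order $m^{-3}$. Lines fall short of this by a factor of at least $m^2$.

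***Proposition 1:*** *Fix a line $\{y+te:t\in\mathbb R\}$ with $\|e\|=1$, and fix $\epsilon>0$. With probability at least $1-\epsilon$, every bounded interval $J$ satisfies*

$$\lambda_{\min}\left(\int_J\Phi(y+te)\Phi(y+te)^\top dt\right)\le C_\epsilon m^{-5},$$

*where $C_\epsilon$ may depend on the line.*

*Proof:* We may assume $y\perp e$. Call a neuron *eligible* if $w_i^\top e\ge1/2$, $|w_i^\top y|\le1/2$, and the zero $\tau_i$ of $z_i(y+te)$ lies in $[-1/2,1/2]$. Eligibility has a fixed positive probability. Given eligibility, $\tau_i$ is uniform on this interval, and the neuron restricts to $(w_i^\top e)\sigma(t-\tau_i)$.

By the birthday bound, with probability at least $1-\epsilon/2$ the first half of the neurons contains two eligible knots within $C_\epsilon m^{-2}$ of each other. With conditional probability at least $1-\epsilon/2$, the second half supplies a third within $C_\epsilon/m$ of them. Label the three knots $\tau_1<\tau_2<\tau_3$, with consecutive gaps $q_1,q_2$. The function

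$$\frac{q_2}{q_1+q_2}\sigma(t-\tau_1)-\sigma(t-\tau_2)+\frac{q_1}{q_1+q_2}\sigma(t-\tau_3)$$

is supported on $[\tau_1,\tau_3]$ and has height at most $\min\{q_1,q_2\}$. Its squared integral is at most $C_\epsilon m^{-5}$, and it equals $v^\top\Phi(y+te)$ for some $v$ with $\|v\|\ge1$. ■

A second crossing removes this obstruction, because neurons that are hard to tell apart at one crossing can be told apart at the other.

***Theorem 3:*** *Let $\gamma:[0,1]\to\mathbb R^n$ be real analytic. Suppose that for every $\theta\in Z$, the function $z_\theta\circ\gamma$ has simple zeros $t,t'\in(0,1)$ with $\gamma(t)\ne\gamma(t')$. Then for every $\eta>0$, with high probability,*

$$m^{-3-\eta}\le\lambda_{\min}\left(\int_0^1\Phi(\gamma(t))\Phi(\gamma(t))^\top dt\right)\le m^{-3+\eta}.$$

*Proof:* The upper bound follows from Theorem 1, with $R$ large enough that $\mathbb B_R$ contains the curve. For the lower bound, let $s=m^{-1-\eta/4}$. Constants may depend on $\gamma$ and $\eta$.

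By the implicit function theorem and compactness of $Z$, each neuron has two *marked* zeros in $[c,1-c]$. At these zeros $|(z_i\circ\gamma)'|\ge c$, and their images under $\gamma$ are at least $c$ apart. By analyticity and compactness, each neuron has at most $C$ zeros in total.

Join two neurons if they have zeros within $s$ of each other. Given one of them, this has probability at most $Cs$, by (3). The expected number of trees on $q$ vertices is $O(m^qs^{q-1})$. So with high probability, all components have at most $K$ members, for a constant $K$.

Call a nonempty connected set of neurons *blocked* if every marked zero of every member is within $s$ of a zero of another member. A blocked set has size $q\ge2$. Order it so that each member after the first is joined to an earlier one. The hyperplane of the last member passes within $Cs$ of two crossing points of earlier members, and these points are at least $c/2$ apart. By the first and third bounds in (3), this has conditional probability at most $Cs^2$. The expected number of blocked sets of size $q\le K$ is thus at most $Cm^qs^{q-2}s^2\to0$.

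Assume that no blocked set exists. Then every nonempty subset of a component has a member with a marked zero farther than $s$ from all zeros of the other members of that subset. Remove such members one at a time. This orders each component and assigns to each neuron $i$ a marked zero $t_i$. Apart from $i$, only earlier members of its component have zeros in $J_i=[t_i-s/2,t_i+s/2]$.

Let $\mathcal A=\operatorname{span}(1,\gamma_1,\dots,\gamma_n)$, with any fixed norm. For $\phi\in\mathcal A$ and an interval $J\subset J_i$ of length at least $cs$, we claim that

$$s^3\phi'(t_i)^2\le C\int_J\phi^2. \tag{13}$$

By analyticity and compactness, there is an integer $q_0\ge1$ such that $\sum_{l\le q_0}|\phi^{(l)}(t)|\ge c\|\phi\|$ for all $t$ and $\phi$. The Taylor polynomial of degree $q_0$ of $u\mapsto\phi(t_i+su)$ therefore has coefficient norm at least $cs^{q_0}\|\phi\|$, which dominates the remainder $O(s^{q_0+1}\|\phi\|)$. This coefficient norm is also at least $s|\phi'(t_i)|$. Equivalence of norms on polynomials of degree at most $q_0$ gives (13).

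The interval $J_i$ contains a bounded number of zeros. So each of its halves contains an interval of length $cs$ free of zeros. On these two intervals, $f=v^\top\Phi\circ\gamma$ agrees with functions $\phi^-,\phi^+\in\mathcal A$. The only zero of neuron $i$ in $J_i$ is $t_i$. Hence $\phi^+-\phi^-$ equals $\pm v_i\,z_i\circ\gamma$, plus terms $\pm v_j\,z_j\circ\gamma$ from some earlier members $j$. Differentiating at $t_i$ and using (13) gives

$$v_i^2\le Cs^{-3}\int_{J_i}f^2+C\sum_{j\text{ earlier than }i}v_j^2 .$$

Now induct along each component. Components have at most $K$ members, and intervals $J_i$ from different components are disjoint. Summing gives $\|v\|^2\le Cs^{-3}\int_0^1f^2$, which proves the lower bound. ■

### C. Reference Tracking

In model reference adaptive control, the plant state $x_t$ is made to follow

$$\frac{d\hat x_t}{dt}=A\hat x_t+Br_t .$$

Classically, $\lceil n/2\rceil$ sinusoids excite the $n$ coordinates of $\hat x_t$ [14]. The same number gives a random ReLU network the optimal exponent for a fixed curve.

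***Corollary 2:*** *Let $A$ be Hurwitz, and let $(A,B)$ be controllable with a single input. Fix $\omega>0$, put $N=\lceil n/2\rceil$ and $T=2\pi/\omega$, and take*

$$r_t=M\sum_{l=N}^{2N-1}\cos(l\omega t).$$

*There is an $M_0$, independent of $m$, such that the following holds with high probability for each fixed $M\ge M_0$ and $\eta>0$. Whenever $x_t-\hat x_t\to0$, the smallest eigenvalue of (1) converges as $\tau\to\infty$ to a value between $m^{-3-\eta}$ and $m^{-3+\eta}$.*

*Proof:* The steady state is $M\gamma(t)$ with $\gamma=G\zeta$. Here $\zeta(t)\in\mathbb R^{2N}$ lists $\cos(l\omega t)$ and $\sin(l\omega t)$ for $N\le l\le 2N-1$, and $G$ is a constant matrix. By continuity, (1) converges to the averaged Gramian of the steady state. It remains to check the hypothesis of Theorem 3.

Let $w$ be a unit vector. By controllability, $w^\top(sI-A)^{-1}B$ has a nonzero numerator of degree less than $2N$. It cannot vanish at all the points $\pm\imath l\omega$, so $w^\top\gamma\not\equiv0$. In particular, $G$ has rank $n$.

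The Sturm–Hurwitz theorem [15] states that a nonzero real trigonometric polynomial with no harmonics below order $N$ changes sign at least $2N$ times per period. On the other hand, $w^\top\gamma$ has at most $4N-2$ zeros per period, counted with multiplicity. A sign change that is not simple has multiplicity at least $3$. So at least $N+1$ zeros are simple.

The curve $\zeta$ is injective modulo $T$ and lies on a sphere. If $n$ is even, then $G$ is invertible, and the simple zeros have distinct images under $\gamma$. If $n$ is odd, there are at least three simple zeros, while each fiber of $G$ is a line and meets the sphere at most twice. In both cases, two simple zeros have distinct images.

By the implicit function theorem and compactness of $\mathbb S^{n-1}$, the same holds for $w^\top\gamma+b/M$ whenever $|b|\le1$ and $M\ge M_0$. Apply Theorem 3 to $M\gamma$ over two periods, so that both zeros can be taken in the interior. ■

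## IV. Conclusion

The excitation that a curve of length $L$ can deliver to $m$ random ReLU neurons follows the three-regime law (2), up to logarithmic factors. Among fixed curves, two transversal crossings of each hyperplane give the optimal exponent, while a straight line loses a factor of at least $m^2$. The exact logarithmic factors remain open. So does the optimum for trajectories designed after the weights are seen, which Remark 1 and Theorem 2 determine only in the cubic regime.
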